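# The optimal rate exponent for monotone inclusion problems in every infinite-dimensional Banach space

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the inclusion $0\in(\Phi+\Psi)x$ in an infinite-dimensional real Banach space $X$, where $\Phi$ is monotone and Hölder continuous of order $\nu\in(0,1]$, $\Psi$ is maximal monotone, and a solution lies in a given ball. Let $q(X)\in[2,\infty]$ be the infimum of the powers $q$ for which $X$ has an equivalent $q$-uniformly convex norm. We prove that every deterministic or randomized method that evaluates $\Phi$ at $T\ge2$ points leaves a worst-case normalized residual of at least $cT^{-(1+\nu)/q(X)}(\log T)^{-14}$, where $c>0$ is absolute. Conversely, an anchored Bregman–Tseng method that knows the constants of the problem attains $O(T^{-(1+\nu)/q})$ whenever $X$ has an equivalent $q$-uniformly convex norm. The optimal exponent is therefore $(1+\nu)/q(X)$, and a polynomial rate is possible exactly when $X$ is superreflexive.

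**Keywords:** Monotone inclusion problem; Tseng's method; Bregman distance; Oracle complexity; Superreflexive space

## 1 Introduction

Throughout, $X$ is a real Banach space with dual $X^*$ and closed unit ball $B_X$. Given a monotone mapping $\Phi:X\to X^*$ and a maximal monotone operator $\Psi:X\to2^{X^*}$, the monotone inclusion problem (MIP) asks for $x\in X$ with

$$0\in(\Phi+\Psi)x.\tag{1.1}$$

Convex programs, saddle-point problems and monotone variational inequalities are special cases. We measure the quality of a point by its residual $\operatorname{res}(x)=\operatorname{dist}(0,\Phi x+\Psi x)$.

For Lipschitz $\Phi$ on a Hilbert space, Tseng [25] solved (1.1) by adding a second forward step to forward-backward splitting. Written with a convex function $h$ and a step size $\kappa$, his iteration is

$$\begin{cases}s_k=(\nabla h+\kappa\Psi)^{-1}(\nabla h(x_k)-\kappa\Phi x_k),\\ x_{k+1}=(\nabla h)^{-1}\big(\nabla h(s_k)-\kappa(\Phi s_k-\Phi x_k)\big).\end{cases}\tag{1.2}$$

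Shehu [21] carried it to 2-uniformly convex, uniformly smooth spaces, and Sunthrayuth et al. [24] gave Bregman versions with adaptive steps. Abass et al. [1], whose paper is our starting point, added inertia and a Halpern anchor, with the aim of obtaining strong convergence in more general Banach spaces. One of their test problems is posed in $\ell_3$.

**Remark 1.1** In [1], $h$ is strongly convex and bounded on bounded sets. A sublevel set of $h(x)+h(-x)$ is then the ball of an equivalent 2-uniformly convex norm (compare [4]), and $\ell_3$ has no such norm. This raises a question about the whole approach. Is a sufficiently convex Bregman function only a tool for analysing (1.2), or is its existence necessary for any method to solve (1.1) efficiently?

In Hilbert space, the optimal residual for Lipschitz problems after $T$ evaluations has order $1/T$. Anchoring attains it, and affine operators give the lower bound [9, 17, 28]. Non-Euclidean upper bounds go back to the mirror-prox method [16]; see [26] for $\ell_p$ geometry. Recent lower bounds on $\ell_1$ balls again use affine operators [13].

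More is known for convex minimization, where lower bounds in $\ell_p$ are proved in [10, 11, 15]. Srebro et al. [22] showed that mirror descent is nearly optimal for online problems in general norms. Their adversary need not answer consistently with one fixed function or operator. Sridharan [23] obtained offline optimality under additional hypotheses on the space, such as a lattice structure or a decoupling inequality, and asked about the general case.

We answer the question of Remark 1.1, at the level of rate exponents, for every infinite-dimensional $X$. Let $\mathcal E_T(X,\nu)$ be the smallest normalized residual that $T$ evaluations of a $\nu$-Hölder operator can guarantee (Definition 3.2). We prove that

$$\frac{c\,T^{-(1+\nu)/q(X)}}{(\log T)^{14}}\le\mathcal E_T(X,\nu)\le C\,T^{-(1+\nu)/q}\qquad(T\ge2,\ 0<\nu\le1).\tag{1.3}$$

Here $c$ is absolute. The upper bound holds, with $C=C(X,q,\nu)$, whenever $X$ has an equivalent $q$-uniformly convex norm.

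The contributions are as follows.

(i) The lower bound needs no reflexivity, lattice structure or decoupling. It applies to randomized methods that may evaluate $\Phi$ anywhere in $X$, and it holds already for $\Psi=0$ and inverse strongly monotone $\Phi$.

(ii) Any method with worst-case rate $O(T^{-\alpha})$, $\alpha>0$, on Lipschitz problems forces $X$ to have an equivalent $q$-uniformly convex norm for every $q>2/\alpha$. An anchored form of (1.2) then attains every exponent below $\alpha$.

(iii) The exponent is not determined by Rademacher type and cotype (Example 4.3). Thus (1.3) cannot be obtained by transferring lower bounds from copies of $\ell_p^n$ in $X$.

(iv) The same construction shows that mirror descent has the optimal exponent for Lipschitz convex minimization on the unit ball of every infinite-dimensional Banach space (Corollary 3.13).

The main novelty is the lower bound. The upper bound adapts recursive regularization, introduced in Euclidean space by Allen-Zhu [2] and applied to minimax problems by Chen and Luo [6].

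## 2 Preliminaries

An operator $M$ is *monotone* if $\langle x^*-y^*,x-y\rangle\ge0$ whenever $x^*\in Mx$ and $y^*\in My$. It is *maximal monotone* if, in addition, it has no proper monotone extension. A mapping $\Phi$ is *$1/L$-inverse strongly monotone* if

$$\|\Phi x-\Phi y\|^2\le L\langle\Phi x-\Phi y,x-y\rangle\qquad(x,y\in X).$$

Such a mapping is monotone and $L$-Lipschitz. The Bregman distance of a differentiable convex function $h$ is

$$G_h(x,y)=h(x)-h(y)-\langle\nabla h(y),x-y\rangle.$$

For $2\le q<\infty$, a norm is *$q$-uniformly convex* if its modulus of convexity at $t$ is at least a positive multiple of $t^q$. We put

$$q(X)=\inf\{q\ge2:\ X\text{ has an equivalent }q\text{-uniformly convex norm}\},$$

with $\inf\emptyset=\infty$ and $1/\infty=0$. By the Enflo–Pisier theorem [18], $q(X)<\infty$ if and only if $X$ is superreflexive.

**Lemma 2.1** ([3, 8, 27]) *Suppose $X$ has an equivalent $q$-uniformly convex norm. This norm can be chosen to be uniformly smooth as well. For such a norm, let $h=\|\cdot\|^q/q$ and $J=\nabla h$.*

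*(i) $J:X\to X^*$ is a continuous bijection with $\langle Jx,x\rangle=\|x\|^q$ and $\|Jx\|=\|x\|^{q-1}$. There is $\sigma>0$ such that $G_h(x,y)\ge\sigma\|x-y\|^q$ for all $x,y$.*

*(ii) The sum of a maximal monotone operator and a continuous monotone mapping on $X$ is maximal monotone.*

*(iii) If $M$ is maximal monotone, $\lambda,\delta>0$ and $v\in X$, then $M+\lambda J((\cdot-v)/\delta)$ has a single-valued inverse defined on all of $X^*$.*

All martingales below start at zero and are defined on finite probability spaces.

**Definition 2.2** Let $X\ne\{0\}$.

(i) Let $a(k)$ be the supremum of $\mathbb E\|\xi_1+\dots+\xi_k\|$ over all $X^*$-valued martingale difference sequences with $\|\xi_t\|\le1$. This sequence is nondecreasing, and $1\le a(k)\le k$.

(ii) A *tree of depth $k$* is a family $f_t(\omega)\in B_{X^*}$, for $1\le t\le k$ and $\omega\in\{-1,1\}^k$, in which $f_t$ depends only on $\omega_1,\dots,\omega_{t-1}$. It has *margin $b\ge0$* if there are real numbers $b_t(\omega)$, also depending only on $\omega_1,\dots,\omega_{t-1}$, and points $y_\omega\in B_X$, such that

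$$\omega_t\big(\langle f_t(\omega),y_\omega\rangle-b_t(\omega)\big)\ge b\qquad\text{for all }t,\omega.\tag{2.1}$$

Considering both values of $\omega_t$ shows that $|b_t|\le1$ and $b\le1$. Let $\beta(k)$ be the supremum of the margins of trees of depth $k$. Then $\beta$ is nonincreasing and $\beta(1)=1$.

**Lemma 2.3** (Pisier [18]; see also [22]) *Let $2\le p<\infty$. Suppose there is $C$ such that $(\mathbb E\|\xi_1+\dots+\xi_k\|^2)^{1/2}\le Ck^{1-1/p}$ for every $k$ and every sequence as in Definition 2.2(i). Then $q(X)\le p$.*

The next lemma combines the symmetrization, chaining and covering bounds of Rakhlin, Sridharan and Tewari, applied to $B_X$ as a class of functions on $B_{X^*}$.

**Lemma 2.4** ([20]) *Let $\operatorname{fat}(b)$ be the supremum of the depths of trees with margin $b/2$. There is an absolute constant $C$ such that, for $k\ge1$ and $0<b_0\le1$,*

$$a(k)\le C\Big(kb_0+\sqrt k\int_{b_0}^1\sqrt{\operatorname{fat}(b)\log(2ek/b)}\,db\Big).$$

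We also use Doob's maximal inequality, Dvoretzky's theorem and the Azuma–Hoeffding inequality. The last two are needed in the following forms.

**Lemma 2.5** (see [12]) *(i) If $X$ is infinite-dimensional, then for every $N$ there are $e_1,\dots,e_N\in X^*$ with $\frac12\|\lambda\|_2\le\|\sum_t\lambda_te_t\|\le\|\lambda\|_2$ for all $\lambda\in\mathbb R^N$.*

*(ii) If $S$ is a sum of real martingale differences bounded in absolute value by constants $c_t$, then $(\mathbb E|S|^r)^{1/r}\le2(r\sum_tc_t^2)^{1/2}$ for every even $r\ge2$.*

## 3 Main result

We first specify the problems and the methods.

**Assumption 3.1** Numbers $0<\nu\le1$ and $L,R>0$ are given, and the following conditions hold.

(R1) $\Phi:X\to X^*$ is monotone, and $\|\Phi x-\Phi y\|\le L\|x-y\|^\nu$ for all $x,y$.

(R2) $\Psi:X\to2^{X^*}$ is maximal monotone.

(R3) Problem (1.1) has a solution of norm at most $R$.

**Definition 3.2** A *$T$-step method* knows $X,\Psi,\nu,L,R$. It produces points $x_1,\dots,x_{T+1}\in X$, where $x_t$ is an arbitrary function of a random seed and of $\Phi x_1,\dots,\Phi x_{t-1}$. We assume only that the events below are measurable. Let $\mathcal E_T(X,\nu)$ be the infimum of the numbers $\varepsilon$ for which some $T$-step method satisfies

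$$\mathbb P\{\operatorname{res}(x_{T+1})\le\varepsilon LR^\nu\}\ge\tfrac12$$

on every problem satisfying Assumption 3.1.

An equivalent renorming changes $\mathcal E_T$ by at most a constant factor. Also, $\mathcal E_T\le2$ for $T\ge1$ in every space. Indeed, after evaluating $\Phi0$, a method can return any $x\in RB_X$ with $\operatorname{dist}(-\Phi0,\Psi x)\le LR^\nu$, and (R3) shows that such a point exists.

For the upper bound, fix a norm and $h,J,\sigma$ as in Lemma 2.1. Put

$$Px=\min\{1,2/\|x\|\}^{q-1}Jx,\qquad P0=0.$$

This is the gradient of the convex function $x\mapsto\int_0^{\|x\|}\min\{t,2\}^{q-1}dt$. It is continuous and monotone, and $\|Px\|\le2^{q-1}$.

**Algorithm 3.3** Bregman–Tseng method with accumulating anchors.

*Initialization:* Choose $0<\varepsilon\le LR^\nu$. Put $\Phi_0=\Phi$, $v_1=0$, and

$$\delta_i=2^{1-i}R,\qquad\varepsilon_i=\varepsilon/i^2,\qquad\vartheta=\frac{\sigma^2}{4^q(1+\sigma)}.$$

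Let $I\ge0$ be the least integer with $L\delta_{I+1}^\nu\le\varepsilon$. Perform Steps 1–3 for $i=1,\dots,I$.

*Step 1:* Define

$$\Phi_i=\Phi_{i-1}+\varepsilon_iP\Big(\frac{\cdot-v_i}{\delta_i}\Big),\qquad h_i=h\Big(\frac{\cdot-v_i}{\delta_i}\Big),\qquad\varphi_i(t)=L\delta_i^\nu t^{1+\nu}+2^{q+1}\varepsilon t.$$

Let $K_i$ be the least positive integer with $\varphi_i(K_i^{-1/q})\le\vartheta\varepsilon_i$, and put $\kappa_i=\sigma/\big(K_i\delta_i\varphi_i(K_i^{-1/q})\big)$.

*Step 2:* Starting at $x_1=v_i$, perform $K_i$ iterations of (1.2) with $h_i,\Phi_i,\kappa_i$ in place of $h,\Phi,\kappa$.

*Step 3:* Set $v_{i+1}=(s_1+\dots+s_{K_i})/K_i$.

*Output:* With $v=v_{I+1}$ and $\delta=\delta_{I+1}$, return the solution $s$ of

$$0\in\Phi v+\Psi s+\varepsilon J((s-v)/\delta).$$

All steps are well defined by Lemma 2.1.

**Lemma 3.4** *Under Assumption 3.1, for $0\le i\le I$ the operator $\Phi_i+\Psi$ has a zero $z_i$ with $\|z_i-v_{i+1}\|\le\delta_{i+1}$.*

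*Proof* For $i=0$ this is (R3). Suppose it holds for $i-1$. Let $z_i$ be the zero of $\Phi_{i-1}+\Psi+\varepsilon_iJ((\cdot-v_i)/\delta_i)$, and put $\bar z=(z_i-v_i)/\delta_i$. Monotonicity gives $\langle J\bar z,z_i-z_{i-1}\rangle\le0$, so

$$\|\bar z\|^q\le\langle J\bar z,(z_{i-1}-v_i)/\delta_i\rangle\le\|\bar z\|^{q-1}.$$

Hence $\|\bar z\|\le1$ and $P\bar z=J\bar z$. Thus $z_i$ is a zero of $\Phi_i+\Psi$.

Write $G=G_{h_i}$. By (1.2),

$$y_k^*:=\kappa_i^{-1}\big(\nabla h_i(x_k)-\nabla h_i(x_{k+1})\big)\in(\Phi_i+\Psi)s_k.$$

Expanding the Bregman distances gives

$$\begin{aligned}\kappa_i\langle y_k^*,s_k-z_i\rangle={}&G(z_i,x_k)-G(z_i,x_{k+1})\\&+\kappa_i\langle\Phi_is_k-\Phi_ix_k,s_k-x_{k+1}\rangle-G(s_k,x_k)-G(x_{k+1},s_k).\end{aligned}\tag{3.1}$$

Put $t=\max\{\|s_k-x_k\|,\|s_k-x_{k+1}\|\}/\delta_i$ and $t_0=K_i^{-1/q}$. Since $\|\Phi_ix-\Phi_iy\|\le L\|x-y\|^\nu+2^{q+1}\varepsilon$, the second line of (3.1) is at most

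$$\frac{\sigma}{K_i}\,\frac{\varphi_i(t)}{\varphi_i(t_0)}-\sigma t^q\le\frac\sigma{K_i}.$$

Here we used $\varphi_i(t)/\varphi_i(t_0)\le\max\{1,(t/t_0)^q\}$, which holds because $1+\nu\le q$. Summing (3.1) and using $G(z_i,v_i)=h(\bar z)\le1$, we obtain

$$\frac1{K_i}\sum_k\langle y_k^*,s_k-z_i\rangle\le\frac{1+\sigma}{K_i\kappa_i}\le\sigma4^{-q}\varepsilon_i\delta_i.\tag{3.2}$$

Next, every $x\in X$ satisfies

$$\langle Px-P\bar z,x-\bar z\rangle\ge\sigma4^{1-q}\big(\|x-\bar z\|-\tfrac14\big).\tag{3.3}$$

This is clear if $\|x-\bar z\|\le1/4$. Otherwise let $x'$ be the point of the segment $[\bar z,x]$ at distance $1/4$ from $\bar z$. Then $Px'=Jx'$. By monotonicity, the left side of (3.3) is at least

$$4\|x-\bar z\|\langle Jx'-J\bar z,x'-\bar z\rangle\ge\sigma4^{1-q}\|x-\bar z\|.$$

Since $\Phi_{i-1}+\Psi$ is monotone, (3.3) with $x=(s_k-v_i)/\delta_i$ yields

$$\langle y_k^*,s_k-z_i\rangle\ge\sigma4^{1-q}\varepsilon_i\big(\|s_k-z_i\|-\delta_i/4\big).$$

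By (3.2), the average of the numbers $\|s_k-z_i\|$ is at most $\delta_i/2$. Hence $\|v_{i+1}-z_i\|\le\delta_{i+1}$. □

**Theorem 3.5** *Suppose $X$ has an equivalent $q$-uniformly convex norm and Assumption 3.1 holds. Algorithm 3.3 returns $s$ with $\operatorname{res}(s)\le C\varepsilon$, using at most $C(LR^\nu/\varepsilon)^{q/(1+\nu)}$ evaluations of $\Phi$ and Bregman resolvents of $\Psi$. Consequently,*

$$\mathcal E_T(X,\nu)\le CT^{-(1+\nu)/q}\qquad(T\ge1).$$

*The constants depend only on $X,q,\nu$ and the chosen norm.*

*Proof* Put $z=z_I$, $\bar s=(s-v)/\delta$ and $t=\|\bar s\|$. We have $-\Phi_Iz\in\Psi z$ and $-\Phi v-\varepsilon J\bar s\in\Psi s$. Therefore

$$\varepsilon\langle J\bar s,s-z\rangle\le\langle\Phi_Iz-\Phi v,s-z\rangle.$$

Lemma 3.4 gives $\|z-v\|\le\delta$, so $\|\Phi_Iz-\Phi v\|\le(2^q+1)\varepsilon$. It follows that

$$t^{q-1}(t-1)\le(2^q+1)(t+1).$$

Thus $t$ is bounded in terms of $q$, and

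$$\operatorname{res}(s)\le\|\Phi s-\Phi v-\varepsilon J\bar s\|\le(t^\nu+t^{q-1})\varepsilon\le C\varepsilon.$$

Put $\Theta=LR^\nu/\varepsilon\ge1$. The definitions give $I\le1+\nu^{-1}\log_2\Theta$ and

$$K_i\le C\big((\Theta\,2^{-i\nu}i^2)^{q/(1+\nu)}+i^{2q}\big).$$

Hence the number of evaluations, $1+2\sum_{i\le I}K_i$, is at most $C\Theta^{q/(1+\nu)}$. For large $T$, choose $\varepsilon$ so that this bound equals $T$. For the remaining $T$, use $\mathcal E_T\le2$. □

We turn to the lower bound. Its outline is classical: functionals are revealed one at a time, and those not yet revealed are almost zero at the points that the method selects [5, 10, 15]. Two ingredients have to be supplied. Lemma 3.7 finds suitable functionals in an arbitrary space by cutting a tree into blocks at an extremal scale, in the spirit of the Maurey–Pisier theorem [14]. Lemma 3.8 provides a monotone rule for combining them whose Lipschitz constant is only polylogarithmic in their number.

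**Lemma 3.6** *Let $X\ne\{0\}$.*

*(i) Let $S_1,\dots,S_k$ be the partial sums of a sequence as in Definition 2.2(i). For every integer $l\ge1$,*

$$\mathbb P\{\max_t\|S_t\|>3l\,a(k)\}\le2^{-l}.$$

*(ii) For every $k\ge2$,*

$$a(k)\ge\frac{k^{1-1/q(X)}}{5\lceil\log_2k\rceil}.$$

*(iii) Suppose $0<\alpha\le1/2$, $B\ge1$, and $\beta(j)\le Bj^{-\alpha}$ for $1\le j\le k$. Then, with an absolute constant $C$,*

$$a(k)\le CBk^{1-\alpha}(\log2k)^{3/2}.$$

*Proof* (i) Put $\tau_0=0$, and let $\tau_{i+1}$ be the first $t>\tau_i$ with $\|S_t-S_{\tau_i}\|>2a(k)$. Conditionally on the past at a finite $\tau_i$, Doob's inequality shows that $\tau_{i+1}$ is finite with probability at most $1/2$. Between consecutive stopping times the displacement never exceeds $2a(k)+1\le3a(k)$. The event in (i) therefore implies $\tau_l<\infty$, which has probability at most $2^{-l}$.

(ii) Put $l=\lceil\log_2k\rceil$. Divide a sequence of length $kk'$ into $k$ blocks of length $k'$. Stop each block when the norm of its partial sum first exceeds $3l\,a(k')$. The stopped block sums are martingale differences of norm at most $4l\,a(k')$. By (i), the part of a block after its stopping time has expected norm at most $2^{-l}a(k')$. Thus

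$$a(kk')\le4l\,a(k)a(k')+a(k')\le5l\,a(k)a(k').$$

Define $\zeta$ by $5l\,a(k)=k^\zeta$. Iteration and the monotonicity of $a$ give $a(N)\le(kN)^\zeta$ for all $N$. The scalar random walk shows that $\zeta\ge1/2$.

We must show that $\zeta\ge1-1/q(X)$, so we may assume $\zeta<1$. By (i), $(\mathbb E\|S_N\|^2)^{1/2}$ is at most an absolute multiple of $a(N)$. Lemma 2.3 with $1-1/p=\zeta$ gives the claim.

(iii) Put $b_0=2Bk^{-\alpha}\ge1/k$. If $b_0\ge1$, use $a(k)\le k$. Otherwise let $b_0<b\le1$. Since $b/2>\beta(k)$, the number $j=\operatorname{fat}(b)$ is less than $k$. It satisfies $b/2\le Bj^{-\alpha}$, so

$$\operatorname{fat}(b)\le k(b_0/b)^{1/\alpha}\le k(b_0/b)^2.$$

Substitution in Lemma 2.4 proves (iii). □

From now on $X$ is infinite-dimensional, $n\ge n_0$ is an integer, and

$$m=2^n,\qquad r=m^2.$$

The constant $n_0\ge5$ is absolute and will be increased finitely many times.

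**Lemma 3.7** *There is an absolute constant $c_0\in(0,1)$ with the following property. Put*

$$\gamma=c_0\,n^{-4}m^{-1/q(X)}.$$

*There are a finite probability space, a filtration $\mathcal F_0\subset\dots\subset\mathcal F_m$ with $\mathcal F_0$ trivial, and $\mathcal F_j$-measurable random functionals $g_j\in X^*$, $1\le j\le m$, such that:*

*(i) for every $x\in X$ and every $j$,*

$$\mathbb E\big[|\langle g_j,x\rangle|^r\,\big|\,\mathcal F_{j-1}\big]\le(m^{-4}\|x\|)^r;$$

*(ii) on an event $\mathcal A$ of probability at least $1/2$, all $\|g_j\|\le1$, and there is $y\in B_X$, depending on the outcome, with $\langle g_j,y\rangle\ge\gamma$ for all $j$.*

*Proof* Put $\alpha=1/q(X)+1/n$, so that $m^{-\alpha}=\frac12m^{-1/q(X)}$. In both cases below, the $\omega_t$ are independent uniform signs, $k$ is a block length, $I_j=\{(j-1)k+1,\dots,jk\}$, and $\mathcal F_j$ is generated by the first $jk$ signs.

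*Case 1: $\alpha\le1/2$.* Put $N_0=2^{8n^2}$, and choose $N\le N_0$ attaining

$$B=\max_{1\le j\le N_0}j^\alpha\beta(j)\ge1.$$

By Lemma 3.6(iii), there is an absolute $C_1\ge1$ with

$$a(j)\le C_1n^3Bj^{1-\alpha}\qquad(j\le N_0).\tag{3.4}$$

Take $j=N_0$ and compare with Lemma 3.6(ii). Since $N_0^{1/n}=m^8$, we obtain

$$B\ge\frac{m^8}{40C_1n^5}\ge m^7$$

for $n\ge n_0$. As $\beta(N)\le1$, we also have $N\ge B\ge m$.

Put $k=\lfloor N/m\rfloor\ge N/(2m)$. Choose a tree of depth $N$ with margin $b=\frac12BN^{-\alpha}$, and let $f_t,b_t,y_\omega$ be as in (2.1). Then

$$kb\ge\tfrac14Bk^{1-\alpha}m^{-\alpha}\ge\tfrac14m^6\sqrt k.\tag{3.5}$$

Define

$$\Lambda=6C_1n^4Bk^{1-\alpha},\qquad g_j=\frac1\Lambda\sum_{t\in I_j}\omega_tf_t(\omega).$$

We have $\Lambda\ge m^7\sqrt k$. By Lemma 2.5(ii), the conditional $L_r$ norm of $\langle g_j,x\rangle$ is at most $2\sqrt{rk}\,\|x\|/\Lambda\le2m^{-6}\|x\|$. This proves (i).

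By (3.4), $\Lambda\ge6n\,a(k)$. Lemma 3.6(i) with $l=2n$ therefore gives $\mathbb P\{\|g_j\|>1\}\le m^{-2}$. Chebyshev's inequality and (3.5) give

$$\mathbb P\Big\{\Big|\sum_{t\in I_j}\omega_tb_t\Big|>\frac{kb}2\Big\}\le\frac{4k}{(kb)^2}\le m^{-2}.$$

With probability at least $1-2/m$, none of these $2m$ events occurs. In that case (2.1) and (3.5) yield, for every $j$,

$$\langle g_j,y_\omega\rangle\ge\frac{kb}{2\Lambda}\ge\frac{m^{-\alpha}}{48C_1n^4}=\frac{m^{-1/q(X)}}{96C_1n^4}.$$

*Case 2: $\alpha>1/2$.* Put $k=m^{12}$, take $e_1,\dots,e_{mk}$ from Lemma 2.5(i), and define

$$g_j=k^{-1/2}\sum_{t\in I_j}\omega_te_t.$$

Since $\sum_t\langle e_t,x\rangle^2\le\|x\|^2$, Lemma 2.5(ii) bounds the conditional $L_r$ norm by $2m^{-5}\|x\|$. This proves (i).

For every outcome, $\|g_j\|\le1$, and every convex combination of the $g_j$ has norm at least $\frac12m^{-1/2}$. By separation in $\mathbb R^m$, the least norm of such a combination equals $\sup_{y\in B_X}\min_j\langle g_j,y\rangle$. Hence some $y\in B_X$ satisfies

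$$\langle g_j,y\rangle\ge\tfrac13m^{-1/2}\ge\tfrac16m^{-1/q(X)}\qquad\text{for all }j.$$

In both cases we may take $c_0=1/(96C_1)$. □

The next lemma is finite-dimensional. Put

$$\Delta=\Big\{w\in\mathbb R^m:w\ge0,\ \sum_jw_j\le1\Big\},\qquad\Delta_t=\{w\in\Delta:w_j=0\text{ for }j>t\}.$$

**Lemma 3.8** *There are mappings $w:\mathbb R^m\to\Delta$ and $w^t:\mathbb R^t\to\Delta_t$, $1\le t\le m$, with the following properties.*

*(i) With $\mu=1/(16n^5)$,*

$$\langle w(u)-w(u'),u-u'\rangle\ge\mu\|w(u)-w(u')\|_1^2.$$

*(ii) If $\max_ju_j\le-3n$, then $w(u)=0$. If $\max_ju_j>3n$, then $\sum_jw_j(u)=1$.*

*(iii) If $u_j\le u_t-1/(4m)$ for all $j>t$, then $w(u)=w^t(u_1,\dots,u_t)$.*

*Proof* For $0\le l\le n$, partition $\{1,\dots,m\}$ into consecutive intervals of length $2^l$, and call these intervals dyadic. Let $d(i,j)$ be the least $l$ for which $i$ and $j$ lie in one dyadic interval of length $2^l$. Exactly $n+1-d(i,j)$ dyadic intervals contain both indices.

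For $w\in\Delta$, put

$$W_j=\sum_{i\ge j}w_i,\qquad\ell(s)=\log\frac{s+m^{-2}}2,\qquad\theta=\frac1{4n^4}.$$

Note that $-2n\le\ell(s)\le0$ for $0\le s\le1$. Define $\Gamma:\Delta\to\mathbb R^m$ by

$$\Gamma_j(w)=\theta\Big(W_j+\frac1m\Big)\ell(w_j)+(n+1)W_1-2\sum_{i>j}d(i,j)w_i.\tag{3.6}$$

This mapping is smooth, and $|\Gamma_j(w)|\le3n$.

We show that $\Gamma$ is strongly monotone for the $\ell_1$ norm. For $v\in\mathbb R^m$, put

$$V_j=\sum_{i\ge j}v_i,\qquad Q(v)=\sum_{D\text{ dyadic}}\Big(\sum_{i\in D}v_i\Big)^2,\qquad\pi_j=\frac{w_j+m^{-2}}{W_j+m^{-1}}.$$

The quadratic form of the last two terms of (3.6) is $\sum_{i,j}(n+1-d(i,j))v_iv_j=Q(v)$. Therefore

$$\langle\Gamma'(w)v,v\rangle=\theta\sum_j\frac{v_j^2}{\pi_j}+\theta\sum_j\ell(w_j)V_jv_j+Q(v).\tag{3.7}$$

With $W_{m+1}=0$, we have

$$\sum_j\pi_j\le1+\sum_j\log\frac{W_j+m^{-1}}{W_{j+1}+m^{-1}}\le1+\log(m+1)\le2n.$$

By the Cauchy–Schwarz inequality, the first term of (3.7) is at least $\theta\|v\|_1^2/(2n)$.

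Each set $\{j,\dots,m\}$ is a disjoint union of at most $n$ dyadic intervals. As in the Rademacher–Menshov argument, this gives $V_j^2\le nQ(v)$. The absolute value of the second term of (3.7) is thus at most

$$2n\theta\sqrt{nQ(v)}\,\|v\|_1\le Q(v)+\theta^2n^3\|v\|_1^2.$$

Since $\theta/(2n)-\theta^2n^3=\mu$, integration along a segment gives

$$\langle\Gamma(w)-\Gamma(w'),w-w'\rangle\ge\mu\|w-w'\|_1^2\qquad(w,w'\in\Delta).\tag{3.8}$$

Let $w(u)$ be the point $w\in\Delta$ satisfying

$$\langle\Gamma(w)-u,w'-w\rangle\ge0\qquad\text{for all }w'\in\Delta.\tag{3.9}$$

It exists because $\Gamma$ is continuous and $\Delta$ is compact and convex, and it is unique by (3.8). Define $w^t$ by the same inequality on $\Delta_t$. That inequality involves only $u_1,\dots,u_t$.

Adding the inequalities (3.9) for $u$ and $u'$ and using (3.8) proves (i).

If all $u_j\le-3n$, then $\Gamma(0)-u\ge0$, so $w(u)=0$. If $\sum_jw_j(u)<1$, every coordinate of $w(u)$ can be increased within $\Delta$. Then (3.9) gives $u_j\le\Gamma_j(w(u))\le3n$ for all $j$. This proves (ii).

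For (iii), put $w=w^t(u_1,\dots,u_t)$. Formula (3.6) gives $\Gamma_t(w)\le(n+1)W_1$ and, for $j>t$,

$$\Gamma_j(w)=(n+1)W_1+\frac{\theta\ell(0)}m\ge\Gamma_t(w)-\frac1{4m}.$$

Hence $\Gamma_j(w)-u_j\ge\Gamma_t(w)-u_t$ for $j>t$. Given $w'\in\Delta$, move all its mass at indices greater than $t$ to index $t$, obtaining $w''\in\Delta_t$. Then

$$\langle\Gamma(w)-u,w'-w\rangle\ge\langle\Gamma(w)-u,w''-w\rangle\ge0.$$

Thus $w$ solves (3.9). □

We now define a random operator. Take the $g_j$ from Lemma 3.7 and, for $x\in X$, put

$$\begin{aligned}\rho_j(x)&=\Big(1+(16m)^r\,\mathbb E\Big[\sum_{i=j}^m|\langle g_i,x\rangle|^r\,\Big|\,\mathcal F_{j-1}\Big]\Big)^{1/r},\\u_j(x)&=4n-\langle g_j,x\rangle+\Big(2-\frac jm\Big)\rho_j(x).\end{aligned}$$

The terms $\rho_j$ give earlier indices priority over later ones, even at points of very large norm.

For a fixed outcome, the conditional expectation is a finite weighted sum. Hence $\rho_j(x)=\|(1,U_jx)\|_r$ for a linear map $U_j$ into a finite-dimensional $\ell_r$ space. By Lemma 3.7(i),

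$$\|U_j\|\le16m\cdot m^{1/r}\cdot m^{-4}\le m^{-2}.$$

The second derivative of the $\ell_r$ norm at $z\ne0$ in the direction $v$ is at most $(r-1)\|v\|_r^2/\|z\|_r$. Thus $\rho_j$ and $u_j$ are convex and twice continuously differentiable, with

$$1\le\rho_j(x)\le1+m^{-2}\|x\|,\qquad\|\nabla u_j(x)+g_j\|\le2m^{-2},\qquad0\le u_j''(x)(v,v)\le\|v\|^2.\tag{3.10}$$

Write $u(x)=(u_1(x),\dots,u_m(x))$, and define

$$\Phi x=\sum_{j=1}^mw_j(u(x))\nabla u_j(x),\qquad\Phi^tx=\sum_{j=1}^tw_j^t\big(u_1(x),\dots,u_t(x)\big)\nabla u_j(x).\tag{3.11}$$

The whole mapping $\Phi^t$ is determined by $\mathcal F_t$. Put

$$L=128n^5,\qquad R=9n/\gamma.$$

Since $1/q(X)\le1/2$, we may choose $n_0$ so that $\gamma\ge1/m$ and $R\le m^2$.

**Lemma 3.9** *On the event $\mathcal A$, the mapping $\Phi$ in (3.11) is $1/L$-inverse strongly monotone, and $(\Phi,0)$ satisfies Assumption 3.1 for every $\nu\in(0,1]$. Moreover,*

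$$\max_ju_j(x)>3n\quad\Longrightarrow\quad\|\Phi x\|\ge\gamma/2.\tag{3.12}$$

*Proof* Fix $x,x'\in X$. Write $w=w(u(x))$, $w'=w(u(x'))$ and $\eta_j=\|\nabla u_j(x)-\nabla u_j(x')\|$. By (3.10), for every $v\in X$,

$$0\le G_{u_j}(x'+v,x)\le G_{u_j}(x',x)+\langle\nabla u_j(x')-\nabla u_j(x),v\rangle+\tfrac12\|v\|^2.$$

Taking the infimum over $v$ gives $G_{u_j}(x',x)\ge\eta_j^2/2$. By Lemma 3.8(i),

$$\begin{aligned}\langle\Phi x-\Phi x',x-x'\rangle&=\langle w-w',u(x)-u(x')\rangle+\sum_jw_jG_{u_j}(x',x)+\sum_jw_j'G_{u_j}(x,x')\\&\ge\mu\|w-w'\|_1^2+\tfrac12\sum_jw_j\eta_j^2.\end{aligned}$$

On $\mathcal A$ we have $\|\nabla u_j\|\le2$. Therefore

$$\begin{aligned}\|\Phi x-\Phi x'\|^2&\le\Big(2\|w-w'\|_1+\sum_jw_j\eta_j\Big)^2\\&\le8\|w-w'\|_1^2+2\sum_jw_j\eta_j^2\le\frac8\mu\langle\Phi x-\Phi x',x-x'\rangle.\end{aligned}$$

As $8/\mu=L$, this is the asserted inverse strong monotonicity. Since also $\|\Phi x\|\le2$,

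$$\|\Phi x-\Phi x'\|\le\min\{4,L\|x-x'\|\}\le L\|x-x'\|^\nu.$$

Let $y$ be as in Lemma 3.7(ii). By (3.10), $\rho_j(Ry)\le2$, so

$$u_j(Ry)\le4n-9n+4\le-3n\qquad\text{for all }j.\tag{3.13}$$

Lemma 3.8(ii) gives $\Phi(Ry)=0$, which proves (R3).

Finally, if $\max_ju_j(x)>3n$, the weights in $\Phi x$ sum to one. Then

$$\|\Phi x\|\ge-\langle\Phi x,y\rangle\ge\gamma-2m^{-2}\ge\gamma/2.\qquad\square$$

**Lemma 3.10** *Let $1\le t\le m$, and let $x$ be an $\mathcal F_{t-1}$-measurable point of $X$. With probability at least $1-e^{-m/9}$,*

$$u_t(x)\ge4n,\qquad u_j(x)\le u_t(x)-\frac1{2m}\quad\text{for all }j>t.\tag{3.14}$$

*When (3.14) holds, $\Phi$ and $\Phi^t$ agree in a neighbourhood of $x$.*

*Proof* Condition on an atom of $\mathcal F_{t-1}$, so that $x$ and $\rho=\rho_t(x)\ge1$ are fixed. Put

$$Z=1+(16m)^r\sum_{i=t}^m|\langle g_i,x\rangle|^r,\qquad\lambda=1+\frac1{8m}.$$

The conditional mean of $Z$ is $\rho^r$. By Doob's inequality, outside an event of conditional probability at most $\lambda^{-r}\le e^{-m/9}$, we have

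$$\mathbb E[Z\mid\mathcal F_i]\le(\lambda\rho)^r\qquad(t-1\le i\le m).$$

For $j\ge t$ we have $\rho_j(x)^r\le\mathbb E[Z\mid\mathcal F_{j-1}]$, and $Z$ is $\mathcal F_m$-measurable. Hence

$$\rho_j(x)\le\lambda\rho,\qquad|\langle g_j,x\rangle|\le\frac{\lambda\rho}{16m}\qquad(j\ge t).$$

It follows that $u_t(x)\ge4n-\lambda\rho/(16m)+\rho\ge4n$. For $j>t$,

$$u_j(x)-u_t(x)\le\rho\Big(\frac\lambda{8m}+\frac{2-j/m}{8m}-\frac{j-t}m\Big)\le-\frac\rho{2m}.$$

This proves (3.14). The last assertion follows from Lemma 3.8(iii) and the continuity of $u$. □

**Theorem 3.11** *There is an absolute constant $c>0$ such that, for every infinite-dimensional real Banach space $X$, every $\nu\in(0,1]$ and every $T\ge2$,*

$$\mathcal E_T(X,\nu)\ge\frac{c\,T^{-(1+\nu)/q(X)}}{(\log T)^{14}}.$$

*The bound remains valid if one considers only problems with $\Psi=0$ and inverse strongly monotone $\Phi$. For $\nu=1$, the constant of inverse strong monotonicity can be taken to be $1/L$.*

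*Proof* Let $n\ge n_0$ be the least integer with $m=2^n\ge T+1$. Then $m\le CT$ and $n\le C\log T$ for an absolute $C$. Give a $T$-step method the data $\Psi=0,\nu,L,R$. These data do not depend on the outcome $\omega$ in Lemma 3.7.

Fix the seed of the method. Let $\tilde x_1,\dots,\tilde x_{T+1}$ be the points it produces when its $t$-th request is answered by $\Phi^t\tilde x_t$. By induction, $\tilde x_t$ is $\mathcal F_{t-1}$-measurable. Lemma 3.10 shows that, with probability at least $1-me^{-m/9}$, condition (3.14) holds at $\tilde x_t$ for every $t\le T+1$.

On this event each answer equals $\Phi\tilde x_t$. Thus the $\tilde x_t$ are exactly the points $x_t$ that the method produces for the operator $\Phi$. In particular $u_{T+1}(x_{T+1})\ge4n$. By (3.12), for every seed,

$$\mathbb P_\omega\{\omega\in\mathcal A\text{ and }\|\Phi x_{T+1}\|<\gamma/2\}\le me^{-m/9}.$$

Average over the seed and use $\mathbb P(\mathcal A)\ge1/2$. There is a fixed $\omega\in\mathcal A$ for which

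$$\mathbb P_{\rm seed}\{\|\Phi x_{T+1}\|<\gamma/2\}\le2me^{-m/9}<\tfrac12,$$

provided $n_0$ is large enough. The corresponding problem satisfies Assumption 3.1 by Lemma 3.9. Consequently,

$$\mathcal E_T(X,\nu)\ge\frac\gamma{2LR^\nu}\ge\frac{\gamma^{1+\nu}}{2304\,n^6}\ge\frac{c_0^2}{2304}\cdot\frac{m^{-(1+\nu)/q(X)}}{n^{14}}.\qquad\square$$

**Corollary 3.12** *Let $X$ be infinite-dimensional and $0<\nu\le1$. Then*

$$\lim_{T\to\infty}\frac{-\log\mathcal E_T(X,\nu)}{\log T}=\frac{1+\nu}{q(X)}.$$

*In particular, $\mathcal E_T(X,\nu)=O(T^{-\alpha})$ for some $\alpha>0$ if and only if $X$ is superreflexive. Such a rate implies that $X$ has an equivalent $q$-uniformly convex norm for every $q>(1+\nu)/\alpha$.*

*Proof* If $q(X)<\infty$, combine Theorem 3.11 with Theorem 3.5 and let $q\downarrow q(X)$. If $q(X)=\infty$, combine it with $\mathcal E_T\le2$. The remaining assertions follow from the definition of $q(X)$ and the Enflo–Pisier theorem. □

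**Corollary 3.13** *Let $X$ be infinite-dimensional and $T\ge2$. Consider a randomized method that receives $f(x)$ and $\partial f(x)$ at $T$ adaptively chosen points and then returns $\hat x$. There is a convex 1-Lipschitz function $f$ on $X$ for which, with probability greater than $1/2$,*

$$f(\hat x)-\inf_{B_X}f\ge cT^{-1/q(X)}(\log T)^{-4},$$

*where $c>0$ is absolute.*

*Proof* Choose $n$ as in Theorem 3.11. On $\mathcal A$, the function $F=\max_ju_j$ is convex and 2-Lipschitz. If (3.14) holds at $x$, then $F$ agrees near $x$ with $\max_{j\le t}u_j$, which is determined by $\mathcal F_t$.

The argument of Theorem 3.11 therefore gives, for any method, an outcome in $\mathcal A$ for which $F\ge4n$ at the returned point with probability greater than $1/2$. By (3.13), $\inf_{RB_X}F\le-3n$. Apply this after the rescaling $f(x)=F(Rx)/(2R)$. The resulting error is at least $7n/(2R)=7\gamma/18$. □

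Mirror descent attains $O(T^{-1/q})$ for this problem under a $q$-uniformly convex renorming [15, 22]. Corollary 3.13 thus answers the question in [23] at the level of exponents, when the feasible set is the unit ball of an infinite-dimensional space and the Lipschitz constant refers to the same norm.

## 4 Examples

We evaluate (1.3) for Lipschitz operators, so $\nu=1$. All spaces are infinite-dimensional.

**Example 4.1** For $1<p<\infty$, the spaces $\ell_p$ and $L_p[0,1]$ have $q(X)=\max\{2,p\}$, and the infimum is attained [7, 8]. The two sides of (1.3) then differ only by a logarithmic factor. For the space $\ell_3$ used in [1],

$$cT^{-2/3}(\log T)^{-14}\le\mathcal E_T(\ell_3,1)\le CT^{-2/3}.$$

No choice of inertia, anchor or adaptive step size recovers the Hilbert rate $1/T$ there.

**Example 4.2** The spaces $\ell_1$, $c_0$ and $(\bigoplus_N\ell_1^N)_{\ell_2}$ are not superreflexive. In each of them,

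$$\mathcal E_T(X,1)\ge c(\log T)^{-14}.$$

The third space is reflexive. Hence a method that accesses $\Phi$ by evaluations and is designed for all reflexive spaces cannot have a polynomial worst-case residual rate in each of them.

**Example 4.3** For every $\eta>0$, Pisier and Xu [19] constructed a nonreflexive space $X$ of Rademacher type 2 and cotype $2+\eta$. The space $L_{2+\eta}$ also has this type and cotype, and its optimal exponent is $2/(2+\eta)$. In contrast, the optimal exponent of $X$ is zero, by Corollary 3.12.

## 5 Conclusions

For monotone inclusions with a $\nu$-Hölder forward operator, $0<\nu\le1$, in an infinite-dimensional Banach space, the optimal worst-case residual exponent is $(1+\nu)/q(X)$. Bregman–Tseng steps with accumulating anchors attain every smaller positive exponent, and no randomized method based on evaluations of $\Phi$ attains a larger one. Uniformly convex Bregman functions of power type must therefore exist wherever a polynomial rate is possible.

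We have not optimized the logarithmic factor. When the infimum defining $q(X)$ is finite but not attained, our bounds agree only up to a factor $T^{o(1)}$. Algorithm 3.3 uses the values of $L$, $\nu$ and $R$.
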